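# Data-Dependent Triangulations and Learning from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that interpolates linearly over a triangulation of its samples may adapt the triangulation to the function being learned. We determine when this improves on the Delaunay triangulation by more than logarithmic factors. The $n$ samples are drawn independently from a density, bounded above and away from zero, on a cube of fixed dimension $k\ge2$. Error is measured on an interior cube. With high probability, for every $C^2$ function whose Hessian is nonsingular somewhere in that cube, the Delaunay error is within a factor $O(\log^{2k+3}n)$ of the error of any triangulation, even one chosen with full knowledge of the function. For every other $C^3$ function that is not affine there, some triangulation reduces the mean error by a power of $n$. The main step is to show that, with high probability, *every* triangulation of the samples has $O(n\log^{k(k+1)}n)$ simplices. This also settles the MinMax triangulation problem of Edelsbrunner, Preparata and West up to logarithmic factors.

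## Introduction

Over the class of functions with a given bound on the second derivative, the Delaunay triangulation minimizes the worst case error of linear interpolation [Omohundro, 1989]. The same report shows that on the order of $\varepsilon^{-k/2}\log(1/\varepsilon)$ random samples in $\mathbb R^k$ give error $\varepsilon$ away from the boundary. The worst case is a paraboloid, however, and a learner is rarely asked to learn one. Data-dependent triangulations were introduced to exploit the function actually at hand [Dyn, Levin and Rippa, 1990]. How much can they gain?

The theory of optimal meshes bounds the error in terms of the number of *simplices* [Chen, Sun and Xu, 2007], [Mirebeau, 2010], [Atariah, Rote and Wintraecken, 2015]. A learner pays for *vertices*. In the plane Euler's formula makes the two counts proportional. In $\mathbb R^k$, a triangulation with $n$ vertices can have on the order of $n^{\lceil k/2\rceil}$ simplices. A saddle-shaped function is nearly affine on many long thin simplices, so these results leave room for a very large gain.

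We show that random samples leave almost no such room, because all of their triangulations have nearly linear size. It follows that Delaunay interpolation is optimal up to logarithmic factors for each individual $C^2$ function whose Hessian is nonsingular somewhere in the test region. For non-affine $C^3$ functions and mean error, this condition is also necessary.

Linear expected size is known for the Delaunay triangulation of uniform points in a ball [Dwyer, 1991]. Its proof rests on the empty sphere property and says nothing about other triangulations. Edelsbrunner, Preparata and West [1990] asked how small the largest triangulation of $n$ points in general position in $\mathbb R^3$ can be. The best bound we know of for this MinMax problem is $O(n^{5/3})$, obtained from a perturbed grid [Brass, 2005]. We borrow from that work the idea of counting the simplices of large volume separately. Our new step is to show that each remaining simplex can be reconstructed from a facet of a large one, or from a boundary facet, by a process that dies out quickly on random points.

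After fixing notation we prove the size bound. We then use it to compare the Delaunay triangulation with its competitors, and finally to bound the number of samples that any triangulation needs. We do not know whether the logarithms in the size bound can be removed.

## Basic Concepts

The dimension $k\ge2$ is fixed. A *simplex* is $k$-dimensional and its *facets* are its $(k-1)$-dimensional faces. We identify each with its set of vertices when convenient. The *area* $|F|$ of a facet is its $(k-1)$-dimensional volume. A *triangulation* of a finite set is a decomposition of its convex hull into simplices that have vertices in the set and meet in common faces. It need not use every point.

We use two standard constructions [De Loera, Rambau and Santos, 2010]. A triangulation extends to a point outside its hull by joining that point to the boundary facets visible from it. A face-to-face subdivision into convex polytopes can be refined to a triangulation without new vertices.

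We write $f_T$ for the piecewise-linear interpolant of $f$ over a triangulation $T$, $f''$ for the Hessian, and $A[x]$ for $x^{\mathsf T}Ax$. Inequalities between symmetric matrices are inequalities between their quadratic forms.

Given a strictly convex function $\Psi$, lift the samples $p_i$ to its graph, project the lower convex hull, and refine it if necessary. We call the result the *triangulation induced by* $\Psi$. By construction,

$$\Psi_T(z)=\min\Big\{\sum\lambda_i\Psi(p_i):\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_ip_i=z\Big\}.\tag{EQ 1}$$

The choice $\Psi(z)=|z|^2$ gives the Delaunay triangulation $D$ [Rajan, 1994].

## The Size of a Triangulation of Random Points

The points in this section need not be identically distributed, and their densities need only be bounded above.

**Theorem 1.** Let $p_1,\dots,p_n$, with $n\ge2$, be independent random points in a simplex $\Delta\subset\mathbb R^k$, each having a density bounded by $\beta/\operatorname{vol}\Delta$. With probability at least $1-n^{-2}$, every triangulation of every subset of the points has at most

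$$C_k\,\beta\,n\,(\log n)^{k(k+1)}\tag{EQ 2}$$

simplices, where $C_k$ depends only on $k$.

The proof takes three lemmas. Scale so that $\operatorname{vol}\Delta=1$, and let $P$ consist of the $n$ samples and the $k+1$ corners of $\Delta$. Almost surely the samples lie in the interior of $\Delta$. Put

$$t=\lceil (k+2)\log(n+k+1)\rceil,\qquad m=t+2k+1,\qquad M=m^k,\qquad v=\frac1{e\,2^k\,k!\,\beta\,n\,M^k}.\tag{EQ 3}$$

Call a simplex *small* if its volume is at most $v$, and *large* otherwise. For a set $F$ of $k$ affinely independent points, let $R(F)$ be the set of points $p$ such that $F\cup\{p\}$ is a small simplex whose facets all have area at most $M|F|$.

A bound on the volume alone would confine $p$ only to a slab. The bound on the areas confines it to a region whose volume is small whatever the size and shape of $F$.

**Lemma 1.** The volume of $R(F)$ is at most $2^kk!\,M^{k-1}v=1/(e\beta nM)$.

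**Proof.** Let $p\in R(F)$. Its distance from the hyperplane of $F$ is at most $kv/|F|$. Let $\lambda_1,\dots,\lambda_k$ be the barycentric coordinates, relative to $F$, of the orthogonal projection of $p$ onto that hyperplane. Replacing the $i$th vertex of $F$ by $p$ gives a facet whose projection has area $|\lambda_i|\,|F|$. Projection does not increase area, so $|\lambda_i|\le M$.

In the coordinates $\lambda_1,\dots,\lambda_{k-1}$, the element of area on the hyperplane is $(k-1)!\,|F|\,d\lambda$. Therefore

$$\operatorname{vol}R(F)\le (2M)^{k-1}(k-1)!\,|F|\cdot\frac{2kv}{|F|}=2^kk!\,M^{k-1}v.$$

Q.E.D.

For a set $F$ of $k$ points of $P$, define its *closure* as follows. Begin with $F$ and the corners of $\Delta$. Whenever the current set contains $k$ affinely independent points $G$, and $R(G)$ contains a sample not yet in the set, add that sample. The closure is the set obtained when no further addition is possible. It does not depend on the order of the additions, and its definition involves no triangulation. We bound its size by counting paths, as in subcritical percolation.

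**Lemma 2.** With probability at least $1-n^{-2}$, every closure has at most $m$ points.

**Proof.** Fix the labels of the points of $F$. The process starts with at most $2k+1$ points. If it ends with more than $m$, it makes at least $t$ additions.

Fix a sequence of $t$ distinct sample labels outside $F$. Reveal the points of $F$, and then reveal these samples in order. For the sequence to be a possible list of the first $t$ additions, each sample must lie in $R(G)$ for some $k$-subset $G$ of the corners and the points already revealed. There are at most $m^k=M$ such subsets. By Lemma 1, the union of their regions has volume at most $1/(e\beta n)$. The next sample is independent of those already revealed, so it lies in this union with conditional probability at most $1/(en)$.

There are at most $n^t$ sequences and at most $(n+k+1)^k$ choices of $F$. The probability of failure is thus at most

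$$(n+k+1)^k\,n^t\,(en)^{-t}\le n^{-2}.$$

Q.E.D.

The rest of the argument is deterministic. Let $T$ be a triangulation of $\Delta$ with vertices in $P$. Call a facet in $T$ a *root* if it lies on the boundary of $\Delta$ or belongs to a large simplex.

**Lemma 3.** Suppose that every closure has at most $m$ points. Then each small simplex of $T$ has all of its vertices in the closure of a single root.

**Proof.** Call a small simplex *missed* if no root has a closure containing all of its vertices. Suppose that missed simplices exist. Among all their facets choose one, $F_0$, of greatest area, and let $\sigma_0$ be a missed simplex having it as a facet. Call a facet *wide* if its area is at least $|F_0|/M$.

Let $G$ be a wide facet of a missed simplex $\sigma$. Every facet of $\sigma$ has area at most $|F_0|\le M|G|$, so the vertex of $\sigma$ opposite $G$ lies in $R(G)$. Since closures always contain the corners, we obtain the following rule.

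$(*)$ *A closure that contains a wide facet of a missed simplex contains the whole simplex.*

Let $\mathcal C$ be the family of simplices that can be reached from $\sigma_0$ by crossing wide facets while remaining in missed simplices. The facet $F_0$ is itself wide. Repeated use of $(*)$ therefore puts every vertex of $\mathcal C$ in the closure of $F_0$. Hence the simplices of $\mathcal C$ have at most $m^k=M$ facets in all.

Call one of these facets *exposed* if it belongs to exactly one simplex of $\mathcal C$. For almost every $x\in F_0$, the line through $x$ perpendicular to $F_0$ meets the interior of $\sigma_0$ and avoids all faces of dimension $k-2$. Its last point in the union of $\mathcal C$ lies on an exposed facet. The projections of the exposed facets onto the hyperplane of $F_0$ therefore cover almost all of $F_0$, and so their areas sum to at least $|F_0|$. There are at most $M$ of them, so some exposed facet $G$ is wide. Let $\sigma$ be the simplex of $\mathcal C$ to which it belongs.

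If $G$ is a root, then $(*)$ puts $\sigma$ in the closure of $G$, which is impossible because $\sigma$ is missed. Otherwise there is a small simplex $\tau$ on the other side of $G$. It is not missed, since it would then belong to $\mathcal C$ and $G$ would not be exposed. So the closure of some root contains $\tau$, and in particular $G$. By $(*)$ this closure contains $\sigma$, which is again impossible. Q.E.D.

**Proof of Theorem 1.** Assume the conclusion of Lemma 2. Given a triangulation of a subset of the samples, extend it to a triangulation $T$ of $\Delta$ by adding the corners one at a time. This removes no simplex. The only boundary facets of $T$ are the $k+1$ facets of $\Delta$.

There are at most $1/v$ large simplices, and hence at most $(k+1)(1+1/v)$ roots. A closure contains at most $M$ facets. Each facet belongs to at most two simplices and each simplex has $k+1$ facets, so a closure contains at most $M$ simplices of $T$. By Lemma 3, the number of simplices of $T$ is at most

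$$\frac1v+(k+1)M\Big(1+\frac1v\Big).$$

By (EQ 3) this is at most a constant depending on $k$ times $\beta nM^{k+1}$, which gives (EQ 2). Q.E.D.

Uniform random points are almost surely in general position, and a triangulation that uses all $n$ points has at least $n-k$ simplices. In every fixed dimension, the answer to the MinMax problem therefore lies between $n-k$ and $O(n\log^{k(k+1)}n)$.

The theorem also applies to power diagrams. The faces of a power diagram correspond to the cells of a subdivision of its sites [Aurenhammer, 1987], and this subdivision can be refined to a triangulation. After a change of $C_k$, (EQ 2) thus bounds the complexity of the power diagram of random sites for all choices of weights at once.

## Optimality for Individual Functions

From now on the samples are drawn independently from one density on the unit cube $U$, bounded above and below by positive constants. The test region $H$ is a fixed closed cube in the interior of $U$. The norm $\|\cdot\|_p$ is taken with respect to the uniform probability measure on $H$. Constants may depend on $k$, $H$, the density and the function $f$, but not on $n$, $p$ or the triangulation.

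A *competitor* is any function that is affine on the interior of each simplex of a triangulation covering $H$ whose vertices are samples. Both the triangulation and the affine pieces may be chosen with full knowledge of $f$. A competitor may discard samples, and need not interpolate or be continuous.

**Theorem 2.** There is an event of probability at least $1-2n^{-2}$, not depending on $f$, on which the following statements hold for every $f\in C^2(U)$, provided $n\ge n_0(f)$.

(a) If $\det f''$ is nonzero at some point of $H$, then for every competitor $g$ and every $1\le p\le\infty$,

$$\|f_D-f\|_p\le C(\log n)^{2k+3}\,\|g-f\|_p.\tag{EQ 4}$$

(b) If $f\in C^3(U)$ is not affine on $H$ and $\det f''$ vanishes throughout $H$, then some triangulation $T$ of the samples satisfies

$$\|f_T-f\|_1\le n^{-1/(7k^2)}\,\|f_D-f\|_1.\tag{EQ 5}$$

We first describe the event. The $\varepsilon$-net theorem states that, for a family of sets of finite Vapnik-Chervonenkis dimension, with probability at least $1-n^{-2}$ every member of probability at least $C\log n/n$ contains a sample [Blumer *et al.*, 1989]. We apply it to the open halves into which hyperplanes through the center cut an ellipsoid. For a suitable constant $C_0$ and

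$$\gamma=C_0\frac{\log n}{n},$$

every open half of every ellipsoid of volume $\gamma$ in $U$ then contains a sample. Our event is that this property holds together with the conclusion of Theorem 1, applied to a fixed simplex containing $U$. We assume it from here on.

The next lemma turns a count of pieces into a lower bound on the error. Estimates of this kind are familiar from the work on optimal meshes cited above. We give a proof because we can assume nothing about the shapes of the simplices.

**Lemma 4.** Suppose that $f\in C^2(U)$ and that $f''$ has rank at least $r\ge1$ at some point of $H$. Let $H$ be divided into at most $N$ convex pieces of diameter at most $d$, and let $g$ be affine on the interior of each piece. Then

$$\|g-f\|_1\ge c\,\big(N d^{\,k-r}\big)^{-2/r}.\tag{EQ 6}$$

**Proof.** By continuity there are a ball $B\subset H$ and a number $\delta>0$ such that every average of values of $f''$ on $B$ has an $r\times r$ minor of magnitude at least $\delta$.

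Let $K$ be the intersection of a piece with $B$, and suppose that it has positive volume. A convex body contains an ellipsoid with at least $k^{-k}$ times its volume [John, 1948]. Write such an ellipsoid in $K$ as $\{z_0+Ly:|y|\le1\}$, so that $|\det L|\ge c\operatorname{vol}K$. Fix a smooth function $\varphi\ge0$ of integral one with compact support in the open unit ball. Two integrations by parts give

$$\int (f-g)(z_0+Ly)\,\varphi''(y)\,dy=L^{\mathsf T}\bar A L,\qquad \bar A=\int f''(z_0+Ly)\,\varphi(y)\,dy.$$

Taking norms and changing variables, we obtain

$$\int_K|f-g|\ge c\operatorname{vol}K\;\|L^{\mathsf T}\bar AL\|.\tag{EQ 7}$$

The singular values of $L$ are at most $d$, so the product of the $r$ smallest is at least $|\det L|/d^{k-r}$. This product is the least singular value of the exterior power $\wedge^rL$. The entries of $\wedge^r\bar A$ are the $r\times r$ minors of $\bar A$, and hence

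$$\|L^{\mathsf T}\bar AL\|^r\ge\big\|(\wedge^rL)^{\mathsf T}(\wedge^r\bar A)(\wedge^rL)\big\|\ge\delta\Big(\frac{|\det L|}{d^{k-r}}\Big)^2.$$

With (EQ 7) this gives

$$\int_K|f-g|\ge c\,d^{-2(k-r)/r}(\operatorname{vol}K)^{1+2/r}.$$

There are at most $N$ sets $K$, and their volumes sum to $\operatorname{vol}B$. By convexity, $\sum(\operatorname{vol}K)^{1+2/r}\ge(\operatorname{vol}B)^{1+2/r}N^{-2/r}$. Q.E.D.

For upper bounds we use Omohundro's comparison with a paraboloid, replacing the paraboloid by a general convex function as in [Chen and Xu, 2004].

**Lemma 5.** Let $\Psi\in C^2(U)$ have positive definite Hessian, let $T$ be the triangulation it induces, and suppose that $-b\Psi''\le f''\le b\Psi''$ on $U$. Let $E=\{z+x:A[x]\le s^2\}$ be an ellipsoid of volume $\gamma$ in $U$ on which $\Psi''\le A$. Then $T$ covers $z$, and

$$|f_T(z)-f(z)|\le \tfrac12bs^2\le Cb\,(\det A)^{1/k}\gamma^{2/k}.\tag{EQ 8}$$

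**Proof.** Every open half of $E$ contains a sample, so $z$ is a convex combination of samples in $E$. At each of them, Taylor's theorem shows that $\Psi$ exceeds its tangent plane at $z$ by at most $s^2/2$. By (EQ 1), $\Psi_T(z)-\Psi(z)\le s^2/2$.

Both $b\Psi+f$ and $b\Psi-f$ are convex, so each lies below its interpolant. Thus $|f_T-f|\le b(\Psi_T-\Psi)$, which gives the first inequality. The second follows because the volume of $E$ is a constant times $s^k/\sqrt{\det A}$. Q.E.D.

**Proof of Theorem 2.** (a) Apply Lemma 5 with $\Psi(z)=|z|^2$ and $A=2I$. For large $n$ the required ball around each point of $H$ lies in $U$, so

$$\|f_D-f\|_\infty\le C(\log n/n)^{2/k}.$$

By Theorem 1, a competitor divides $H$ into at most $Cn(\log n)^{k(k+1)}$ convex pieces. Lemma 4 with $r=k$ gives

$$\|g-f\|_1\ge c\,n^{-2/k}(\log n)^{-2(k+1)}.$$

Since $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$ and $2/k\le1$, this proves (EQ 4).

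(b) We first bound the Delaunay error from below. Let $\rho$ be the radius of a ball of volume $\gamma$. Any ball of radius greater than $\rho$ that meets $H$ contains a ball of radius $\rho$ that meets $H$. For large $n$ the smaller ball lies in $U$, and so has a sample in its interior. Delaunay simplices have empty circumscribed balls, so those that meet $H$ have diameter at most $2\rho$. Since $f$ is not affine on $H$, Lemma 4 applies with $r=1$ and $d=2\rho$. Together with Theorem 1 it gives

$$\|f_D-f\|_1\ge c\,n^{-2/k}(\log n)^{-C}.\tag{EQ 9}$$

We now construct a convex function whose induced triangulation does better. Put $\eta=n^{-1/(6k)}$ and divide $H$ into cubes of side between $\eta$ and $2\eta$. In each cube choose a unit vector $u$ in the kernel of $f''$ at the center, and write vectors as $x=x_\perp+x_uu$ with $x_\perp\perp u$. Because $f''$ is Lipschitz, throughout this cube

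$$|f''[x]|\le C\big(|x_\perp|^2+\eta x_u^2\big).\tag{EQ 10}$$

Choose a smooth cutoff $\chi$ on the cube, with values in $[0,1]$, that vanishes within $\eta^2$ of its boundary and equals one at distances greater than $2\eta^2$. Its first and second derivatives can be taken to be $O(\eta^{-2})$ and $O(\eta^{-4})$.

Choose also a smooth function $\psi$ of one variable, with period $\eta^4$ and mean zero. We require that $\psi''=\eta-2$ except on one interval of length $\eta^5$ in each period, and that $\eta-2\le\psi''\le4/\eta$ on that interval. These bounds leave room for $\psi''$ to have mean zero, so such a function exists. It satisfies $\psi'=O(\eta^4)$ and $\psi=O(\eta^8)$.

Set $\Psi(z)=|z|^2+\chi(z)\psi(u\cdot z)$ in each cube, and $\Psi(z)=|z|^2$ outside $H$. This function is smooth, and in each cube

$$\Psi''[x]=2|x_\perp|^2+(2+\chi\psi'')\,x_u^2+O(\eta^2|x|^2).$$

For large $n$ it follows that

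$$|x_\perp|^2+\tfrac12\eta\,x_u^2\ \le\ \Psi''[x]\ \le\ 3|x_\perp|^2+5\eta^{-1}x_u^2.\tag{EQ 11}$$

The upper bound also holds within $\eta^2$ of the cube on the outside, where $\Psi''=2I$. Where $\chi=1$ and $\psi''=\eta-2$, we have the stronger bound

$$\Psi''[x]\le3|x_\perp|^2+2\eta\,x_u^2.\tag{EQ 12}$$

By (EQ 10) and (EQ 11), $\Psi''$ is positive definite and $-b\Psi''\le f''\le b\Psi''$ on $U$, with $b$ independent of $n$. Let $T$ be the triangulation induced by $\Psi$.

The ellipsoids of volume $\gamma$ defined by the right sides of (EQ 11) and (EQ 12) have diameter $O(\eta^{-1/2}\gamma^{1/k})=o(\eta^5)$. Lemma 5 with (EQ 11) therefore bounds the error by $C\eta^{-1/k}\gamma^{2/k}$ everywhere in $H$. Outside a fraction $O(\eta)$ of each cube, (EQ 12) holds on the whole ball of radius $\eta^5$ around the test point. At these points Lemma 5 bounds the error by $C\eta^{1/k}\gamma^{2/k}$. Since $k\ge2$,

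$$\|f_T-f\|_1\le C\big(\eta^{1/k}+\eta^{1-1/k}\big)\gamma^{2/k}\le C\,n^{-1/(6k^2)}(\log n/n)^{2/k}.$$

Comparison with (EQ 9) proves (EQ 5) for large $n$. Q.E.D.

## Number of Samples Needed by Any Triangulation

The same lemmas give a converse to the sample bound of [Omohundro, 1989], valid for one function at a time. The exponent is governed by the rank of the Hessian.

**Theorem 3.** Keep the sampling assumptions and the event of Theorem 2. Let $f\in C^2(U)$ have a Hessian of rank at least $r\ge1$ at some point of $H$, and let $0<\varepsilon\le1/2$. If some competitor has mean error at most $\varepsilon$, then

$$n\ge \frac{c\,\varepsilon^{-r/2}}{(\log(1/\varepsilon))^{k(k+1)}}.\tag{EQ 13}$$

If $f$ depends only on the orthogonal projection onto an $r$-dimensional subspace, which is no restriction when $r=k$, then $n\ge C\varepsilon^{-r/2}\log(1/\varepsilon)$ samples suffice for some triangulation to have error at most $\varepsilon$ throughout $H$.

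**Proof.** Theorem 1 and Lemma 4 with $d=\sqrt k$ give $n(\log n)^{k(k+1)}\ge c\,\varepsilon^{-r/2}$. Either $n\ge\varepsilon^{-r/2}$, or $\log n\le(r/2)\log(1/\varepsilon)$. In both cases (EQ 13) follows.

For the second statement let $\pi$ be the projection, and let $d_0$ be the distance from $H$ to the boundary of $U$. Choose $a$ so that the ellipsoid with semi-axes $a$ in the subspace and $d_0$ in its orthogonal complement has volume $\gamma$. Then $a=O(\gamma^{1/r})$, and $a\le d_0$ for large $n$. Put

$$\Psi(z)=|\pi z|^2+(a/d_0)^2|z-\pi z|^2.$$

Since $|f''[x]|\le C|\pi x|^2$, Lemma 5 applies at every point of $H$ with $A=\Psi''$ and $s^2=2a^2$. The error is $O((\log n/n)^{2/r})$, which is at most $\varepsilon$ for the stated $n$. Q.E.D.

We close with an illustration of why the samples must be random. On $\mathbb R^2\times\mathbb R^2$ take $f(x,y)=|x|^2-|y|^2$. Inscribe a regular $j$-gon in the unit circle of each factor, and let $K$ be the convex hull of the two polygons. Each facet of $K$ is the hull of one edge from each polygon. Cut the cones from the origin over these facets along the boundaries of $(i/j^2)K$, for $1\le i\le j^2$, and triangulate the pieces without new vertices. This uses $n=2j^3+1$ points.

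Two vertices $p,p'$ of one piece either lie in the same factor at distance $O(1/j)$, or lie in different factors and have norms differing by at most $j^{-2}$. In both cases $f(p-p')=O(j^{-2})$. The interpolation error at $\sum\lambda_ip_i$ equals $\sum_{i<l}\lambda_i\lambda_lf(p_i-p_l)$, so it is $O(n^{-2/3})$ throughout $K$. With random samples, our lower bound shows that with high probability no triangulation for this function improves on $n^{-1/2}$ by more than a power of $\log n$.
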